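# A TOPOLOGICAL THRESHOLD FOR THE PARAMETRIC RATE OF KERNEL DENSITY ESTIMATORS IN CONTINUOUS TIME ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Résumé.** Soit $X$ un processus stationnaire à temps continu sur une variété riemannienne compacte, connexe, sans bord, de dimension $d\ge2$, dont la densité marginale est strictement positive et de classe $C^2$. On suppose que $X$ est l'image d'un processus de Hunt stationnaire par une application continue dont les fibres ont au plus $k$ points. Nous montrons qu'un tel processus vérifiant la condition de Castellana–Leadbetter existe si et seulement si $k\ge d$. Parmi les processus de ce type issus d'un processus de Hunt $\alpha$-mélangeant, il en existe un pour lequel l'estimateur à noyau converge à la vitesse $\sqrt T$ en tout point d'un compact donné si et seulement si ce compact est de dimension topologique au plus $k$.

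**Mots-clés.** *Estimateur à noyau, vitesse suroptimale, processus de Hunt, dimension topologique.*

**Abstract.** Let $X$ be a stationary continuous time process on a compact connected Riemannian manifold without boundary, of dimension $d\ge2$, with a positive $C^2$ marginal density. Suppose that $X$ is the image of a stationary Hunt process under a continuous map which is at most $k$-to-one. The Markov case is $k=1$. We prove that such a process satisfying the Castellana–Leadbetter condition exists if and only if $k\ge d$. Among such processes whose underlying Hunt process is $\alpha$-mixing, there is one for which the kernel estimator is $\sqrt T$-consistent at every point of a given compact set if and only if this set has topological dimension at most $k$. The obstruction comes from a general theorem: for any Hunt process on a Polish space, the range and the set of points visited with positive probability have topological dimension at most one.

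**Keywords.** *Kernel density estimation, superoptimal rate, Hunt process, topological dimension.*

## 1 Introduction

Kouadio, Monsan and Yao (n.d.) adapted the estimator of Pelletier, B. (2005) to a mixing process observed on $[0,T]$ with values in a $d$-dimensional manifold. They obtained a mean squared error of order $h_T^4+(Th_T^d)^{-1}$, as for independent data. A continuous path can carry much more information. Castellana, J. V. and Leadbetter, M. R. (1986) found a condition on the law of $(X_0,X_t)$ under which the variance is $O(1/T)$ for every bandwidth. Bosq, D. (1998) developed this parametric, or superoptimal, rate in every dimension.

For $d=1$ the parametric rate is attained by large classes of Markov processes (see Kutoyants, Yu. A. (1998) and Amorino, C. and Nualart, E. (2022)). For $d\ge2$ the known rates for diffusions are slower (see Dalalyan, A. and Reiß, M. (2007), Amorino, C. and Gloter, A. (2021) and, for manifolds and Wasserstein loss, Divol et al. (2024)). Dexheimer et al. (2020) note accordingly that the Castellana–Leadbetter condition is too strong for multivariate diffusions. These results concern particular models. They leave open whether some rougher or non-reversible Markov dynamics could achieve the parametric rate and, if not, how far from Markovian a process has to be.

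This work answers both questions. We measure the departure from the Markov property by the number $k$ of hidden states behind each position, the hidden process being a Hunt process. For a positive $C^2$ density, the Castellana–Leadbetter condition can hold exactly when $k\ge d$ (Theorem 3.3). Under $\alpha$-mixing of the hidden process, the compact sets on which the kernel estimator can be $\sqrt T$-consistent are exactly those of topological dimension at most $k$ (Theorem 3.2).

The main step is that a Hunt process cannot fill a set of topological dimension two (Theorem 3.1). Its predecessors are the theorem of Lévy, P. (1940) that the planar Brownian path has zero area, and the results of Kesten, H. (1969) and Bretagnolle, J. (1971) on points hit by Lévy processes. We use potentials as coordinates, following Ray, D. (1959). The closest method that we know is that of Hino, M. (2013) and Chen, A. and Murugan, M. (2026). They bound the martingale dimension of symmetric diffusions, under self-similarity or heat kernel type assumptions, by mapping the space into $\mathbb R^n$ and using cutoff functions there. Theorem 3.1 concerns topological dimension and needs no symmetry, Feller property or heat kernel estimate.

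To pass from unvisited points to estimation errors, we prove an anti-concentration inequality for $\alpha$-mixing Markov processes (Lemma 4.3). A different variance lower bound without reversibility, in terms of holding probabilities, appears in Brown et al. (2026).

## 2 General framework

Let $(\mathcal M,g)$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge2$, with distance $d_g$ and volume measure $\mu$. We observe $(X_t,\,0\le t\le T)$, where $X$ is a stationary process in $\mathcal M$ with marginal density $f$. The letters $c,C$ denote positive constants whose values may change, and $\dim$ always denotes topological (covering) dimension.

A *Hunt process* on a Polish space $E$ is a time-homogeneous strong Markov process $Z$, defined from every starting point, with a Borel transition function $(P_t)$, infinite lifetime and càdlàg paths, such that $Z_{\tau-}=Z_\tau$ almost surely at every finite predictable time $\tau>0$. Filtrations satisfy the usual conditions. This class contains the conservative Feller processes and the strong Markov processes with continuous paths and Borel transition function. We write $U^\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$.

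For a càdlàg process $V$ in a Polish space, let $\mathcal R_V$ be the closure of $V([0,1])$. It is compact and consists of the values and the left limits of $V$ on $[0,1]$. Put
$$\mathcal H_V=\{v:\mathbb P(v\in\mathcal R_V)>0\}.$$

### 2.1 The estimators

Let $\vartheta_x(y)$ be the density of $\mu$ at $y$ in normal coordinates centred at $x$. The kernel estimator is
$$f_T(x)=\frac1T\int_0^TK_{h_T}(x,X_t)\,dt,\qquad K_h(x,y)=\frac{K(d_g(x,y)/h)}{h^d\,\vartheta_x(y)},\tag{1}$$
and $MSE(x)=\mathbb E(f_T(x)-f(x))^2$.

Our lower bounds hold for all *local linear estimators*
$$\hat f_T(x)=\int_{[0,T]}\kappa_T(t,X_t)\,\omega_T(dt).\tag{2}$$
Here $\omega_T$ is a deterministic finite measure, and $\kappa_T(t,y)$ is a deterministic bounded Borel function which vanishes for $d_g(x,y)>h_T$. Examples are (1), higher order kernels, histograms, and their versions under any deterministic sampling scheme.

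### Assumptions

**HK:** $K$ is bounded, Borel, supported in $[0,1]$, and $\int_{\mathbb R^d}K(\|v\|)\,dv=1$.

**Hh:** The bandwidth is deterministic, $0<h_T<\operatorname{inj}(\mathcal M)/2$, and $h_T\to0$.

**Hf:** $f$ is positive and of class $C^2$.

**HL(k):** $X_t=p(Z_t)$, where $Z$ is a stationary Hunt process on a Polish space $E$, the map $p:E\to\mathcal M$ is continuous, and every fibre $p^{-1}(x)$ has at most $k$ points. Here $k\ge1$ is an integer.

**HM:** The process $Z$ in **HL(k)** is $\alpha$-mixing, at any rate:
$$\alpha(u)=\sup_{t\ge0}\ \sup_{A\in\sigma(Z_s,\,s\le t),\ B\in\sigma(Z_s,\,s\ge t+u)}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\longrightarrow0.$$

**CL** (Castellana–Leadbetter)**:** For $t>0$ the pair $(X_0,X_t)$ has a density $f_{(X_0,X_t)}$, and
$$\int_0^\infty\|f_{(X_0,X_t)}-f\otimes f\|_\infty\,dt<\infty.$$

The fibre $p^{-1}(x)$ lists what must be known, besides the position $x$, in order to predict the future. A stationary Hunt process on $\mathcal M$ satisfies **HL(1)**. With no bound on the fibres, every stationary process with continuous paths has such a representation: take $Z_t=(X_{t+s})_{s\ge0}$.

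Under **HK** and **Hf**, Taylor's formula gives, uniformly in $x$,
$$\mathbb Ef_T(x)=\int K(\|v\|)f(\exp_x(h_Tv))\,dv=f(x)+O(h_T^2).\tag{3}$$
Thus **CL** implies $\sup_xMSE(x)=O(h_T^4+1/T)$.

## 3 Main results

### 3.1 Dimension of the set of visited points

**Theorem 3.1.** Let $Z$ be a Hunt process on a Polish space $E$, with any initial law. Let $p$ be a continuous map from $E$ to a Polish space whose fibres have at most $k$ points, and let $X=p(Z)$. Then $\dim\mathcal R_X\le k$ almost surely. Moreover $\mathcal H_X$ is $\sigma$-compact and $\dim\mathcal H_X\le k$.

In particular, a Hunt process on a manifold of dimension at least two almost surely fills no open set. Its occupation measure therefore has no continuous density.

### 3.2 The parametric rate in Mean Squared Error (MSE)

**Theorem 3.2.** Fix $K$ and a density $f$ satisfying **HK** and **Hf**, an integer $k\ge1$ and a non-empty compact set $S\subset\mathcal M$. The following are equivalent.

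1. $\dim S\le k$.
2. There are a process with marginal density $f$ satisfying **HL(k)** and **HM**, and a bandwidth satisfying **Hh**, such that $f_T(x)-f(x)=O_p(T^{-1/2})$ for every $x\in S$.
3. There is a process with marginal density $f$ satisfying **HL(k)**, with $Z$ reversible and $\alpha(u)\le e^{-u}$, such that for every bandwidth satisfying **Hh**,
$$\sup_{x\in S}MSE(x)\le C\Big(h_T^4+\frac1T\Big).$$

### 3.3 The Castellana–Leadbetter condition

**Theorem 3.3.** Fix a density $f$ satisfying **Hf**. A process with marginal density $f$ satisfying **HL(k)** and **CL** exists if and only if $k\ge d$. For $k=d$ it can be chosen with $Z$ reversible and exponentially $\alpha$-mixing.

The proof of necessity is local. It also shows that no stationary Hunt process on $\mathbb R^d$, $d\ge2$, with a continuous marginal density satisfies **CL**.

### 3.4 Lower bounds in probability

**Theorem 3.4.** Assume **Hf**, **Hh**, **HL(k)** and **HM**, with $k<d$. Then $\mathcal M\setminus\mathcal H_X$ is a dense $G_\delta$ set which meets every set of dimension greater than $k$. For every $x\notin\mathcal H_X$, every estimator (2) and every $R>0$,
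$$\liminf_{T\to\infty}\mathbb P\big(\sqrt T\,|\hat f_T(x)-f(x)|>R\big)\ge\frac1{128}.\tag{4}$$
In particular $T\,\mathbb E(\hat f_T(x)-f(x))^2\to\infty$.

For $d\ge3$, some regularity of the dynamics makes the loss polynomial in the bandwidth. Call $V$ an *integrable semimartingale* if $V=V_0+N+A$ on $[0,1]$, where $N$ is a square integrable martingale and $A$ is continuous, adapted and of integrable variation.

**Theorem 3.5.** Let $d\ge3$, and assume **Hf**, **Hh**, **HL(k)** for some $k$, and **HM**. Consider two cases.

(a) $\phi(X)$ is an integrable semimartingale for every $\phi\in C^\infty(\mathcal M)$. Put $\theta=1$.

(b) $X=Z$, and for some $\theta\in(0,1]$ the function $U^\lambda\phi$ is $\theta$-Hölder for all $\lambda\ge1$ and $\phi\in C^\infty(\mathcal M)$.

For $\mu$-almost every $x$ in case (a), and for a dense set of $x$ in case (b), there is $c_x>0$ such that every estimator (2) satisfies
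$$\liminf_{T\to\infty}\mathbb P\Big(|\hat f_T(x)-f(x)|>c_x\big(1+Th_T^{\theta(d-2)}\big)^{-1/2}\Big)\ge\frac1{128}.\tag{5}$$

The exponent in case (a) is sharp. For Brownian motion, the bound $Cd_g^{\,2-d}$ on the Green function gives $\operatorname{Var}f_T(x)\le C/(Th_T^{d-2})$.

These lower bounds hold for each individual process and concern the estimators (2). They are not minimax bounds over all estimators. Theorem 3.4 makes no claim about the measure of $\mathcal M\setminus\mathcal H_X$. The examples in Theorems 3.2 and 3.3 are built from jump processes.

## 4 Proofs

We use the general theory of processes as in Dellacherie, C. and Meyer, P.-A. (1978, 1982). We also use the following facts on separable metric spaces. For (D1)–(D3), see Hurewicz, W. and Wallman, H. (1941) and Engelking, R. (1978, Chapter 1).

**(D1)** Dimension is monotone under inclusion. A countable union of compact sets of dimension at most $k$ has dimension at most $k$. A non-empty open subset of a $d$-manifold has dimension $d$.

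**(D2)** If $A$ is compact and $\dim A\ge2$, there are a continuous map $u:A\to\mathbb R^2$, a point $y$ and $\delta>0$ such that every continuous $v$ with $\|v-u\|_\infty<\delta$ takes the value $y$.

**(D3)** Let $p:A\to A'$ be a continuous surjection of compact spaces. If its fibres have at most $k$ points, then $\dim A'\le\dim A+k-1$. If its fibres are zero-dimensional, then $\dim A\le\dim A'$.

**(D4)** (Roberts, J. H. (1941)) A compact space $S$ with $\dim S\le k$, $k\ge1$, is the image of a compact space of dimension at most one under a continuous map which is at most $k$-to-one.

We recall a proof of (D4). Take a continuous map $\ell:S\to[0,1]^k$ with zero-dimensional fibres (Hurewicz, W. (1933)). Take a continuous, at most $k$-to-one map $q$ of a zero-dimensional compact space $\mathcal C$ onto $[0,1]^{k-1}$ (Kuratowski, K. (1968, §45)). The compact set $\{(c,x):q(c)=(\ell_1,\dots,\ell_{k-1})(x)\}$ projects onto $S$ at most $k$-to-one. It has dimension at most one by (D3), applied to the map $(c,x)\mapsto(c,\ell_k(x))\in\mathcal C\times[0,1]$.

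**(D5)** (Luukkainen, J. (1998)) A non-empty compact space has a compatible metric whose Assouad dimension equals its topological dimension.

**(D6)** (Oxtoby, J. C. and Ulam, S. M. (1941); see also Fathi, A. (1980)) Given two non-atomic Borel probability measures with full support on $\mathcal M$, some homeomorphism of $\mathcal M$ carries the first to the second.

### 4.1 Proof of Theorem 3.1

We write $|A|$ for the area of a set $A\subset\mathbb R^2$.

**Lemma 4.1.** If $V$ is a semimartingale in $\mathbb R^2$, then $|\mathcal R_V|=0$ almost surely.

*Proof.* We show that the closed range over every bounded time interval has zero area. This property can be localized, and it is invariant under continuous strictly increasing time changes.

Write $V=V_0+N+D+A$, where $N$ is a continuous local martingale, $D$ is a purely discontinuous local martingale with bounded jumps, and $A$ has finite variation. Use $t+\operatorname{tr}\langle N\rangle_t$ as the clock, stop, and enlarge the probability space. We may then assume that $D$ is square integrable and that $N=\int\sigma\,dW$, where $W$ is a planar Brownian motion and $\sigma$ has operator norm at most one. We treat $[0,1]$; the other unit intervals are identical.

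Fix $\varepsilon,\delta\in(0,1)$. The martingale $D$ is an $L^2$ limit of martingales of finite variation, and $\sigma$ is an $L^2$ limit of step processes. Hence
$$V=V_0+\int\sigma'\,dW+L+A'.$$
Here $\sigma'$ is predictable, has norm at most one, and is constant on the dyadic intervals of some generation. The process $L$ is a martingale with $L_0=0$ and $\mathbb E\|L_1\|^2\le\varepsilon$. The process $A'$ has finite variation $v$ on $[0,1]$.

Let $n$ be a large power of $2$, and split $(0,1]$ into $n$ intervals $I=(s,s+1/n]$. Consider the Brownian path $\sqrt n\,(W_{s+t/n}-W_s)$, $0\le t\le1$. Let $w_I$ be its maximal norm, and $c_I$ the least number of closed discs of radius $\delta$ that cover it. Let $v_I$ be the variation of $A'$ on $I$, and put
$$l_I=\sup_{t\in I}\|L_t-L_s\|,\qquad \rho_I=l_I+v_I,\qquad\mathcal R_I=\overline{V(I)}.$$

If $\rho_I\le\delta/\sqrt n$, then $\mathcal R_I$ is covered by $c_I$ discs of radius $2\delta/\sqrt n$. If $\rho_I>\delta/\sqrt n$, we use $|\mathcal R_I|\le2\pi(w_I^2/n+\rho_I^2)$ and note that $w_I^2/n\le\delta^{-4}\rho_I^2$ unless $w_I>1/\delta$. In both cases
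$$|\mathcal R_I|\le\frac{\zeta_I}n+4\pi\delta^{-4}\rho_I^2,\qquad\zeta_I=4\pi\delta^2c_I+2\pi w_I^2\mathbf 1_{\{w_I>1/\delta\}}.\tag{6}$$
The number $e(\delta)=\mathbb E\zeta_I$ depends only on $\delta$. Now $\pi\delta^2c_I/4$ is at most the area of the $\delta/2$-neighbourhood of the Brownian path, which is at most $\pi(w_I+1)^2$. By Lévy's theorem and dominated convergence, $e(\delta)\to0$ as $\delta\to0$.

Fix $\eta>0$. At most $v/\eta$ intervals have $v_I>\eta$, and their total contribution to the area tends to zero as $n\to\infty$. Indeed $V$ is càdlàg, so for any $\gamma>0$ and all large $n$, each $\mathcal R_I$ lies in two discs of radius $\gamma$. Over the remaining intervals, $\sum v_I^2\le\eta v$. Summing (6) over these and letting $\eta\to0$, we obtain
$$|\mathcal R_V|\le\liminf_n\sum_I\Big(\frac{\zeta_I}n+8\pi\delta^{-4}l_I^2\Big).$$
Doob's inequality gives $\sum_I\mathbb El_I^2\le4\varepsilon$. By Fatou's lemma, $\mathbb E|\mathcal R_V|\le e(\delta)+32\pi\delta^{-4}\varepsilon$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

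The next lemma is the standard construction of Ray coordinates.

**Lemma 4.2.** There is a Borel injection $\Phi:E\to\mathbb R^{\mathbb N}$ such that each coordinate of $Y=\Phi(Z)$ is a càdlàg semimartingale and, almost surely, $Y_{t-}=\Phi(Z_{t-})$ for all $t>0$.

*Proof.* Take a countable family of bounded continuous functions $\phi$ separating the points of $E$. The coordinates of $\Phi$ are the functions $u=\lambda U^\lambda\phi$, for $\lambda=1,2,\dots$ By right continuity of the paths, $\lambda U^\lambda\phi\to\phi$ pointwise. So $\Phi$ is injective.

Fix such a $u$. Let $N_t$ be the càdlàg version of $\mathbb E\big(\int_0^\infty\lambda e^{-\lambda s}\phi(Z_s)\,ds\mid\mathcal F_t\big)$, and consider the semimartingale
$$V_t=e^{\lambda t}\Big(N_t-\int_0^t\lambda e^{-\lambda s}\phi(Z_s)\,ds\Big).$$
By the strong Markov property, $V_\tau=u(Z_\tau)$ at bounded stopping times. By the optional section theorem, $V$ and $u(Z)$ are indistinguishable. At a bounded predictable time $\tau>0$ we have $Z_\tau=Z_{\tau-}$, so
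$$V_{\tau-}=\mathbb E(V_\tau\mid\mathcal F_{\tau-})=\mathbb E(u(Z_\tau)\mid\mathcal F_{\tau-})=u(Z_{\tau-}).$$
The predictable section theorem completes the proof. ∎

*Proof of Theorem 3.1.* For a càdlàg process $V$ in a Polish space and $\varepsilon>0$, put
$$\mathcal H_V(\varepsilon)=\{v:\mathbb P(v\in\mathcal R_V)\ge\varepsilon\}.$$
This set is closed, because $v_n\to v$ implies $\limsup_n\{v_n\in\mathcal R_V\}\subset\{v\in\mathcal R_V\}$. It is also compact. Indeed, the law of $\mathcal R_V$ on the Polish space of compact sets is tight. So some compact set contains $\mathcal R_V$ with probability greater than $1-\varepsilon$, and this set must contain $\mathcal H_V(\varepsilon)$.

Let $Y$ be as in Lemma 4.2. Let $\mathcal P$ be the countable set of maps $\mathbb R^{\mathbb N}\to\mathbb R^2$ given by rational polynomials in finitely many coordinates. For $v\in\mathcal P$, the process $v(Y)$ is a planar semimartingale. By Lemma 4.1, almost surely $|v(\mathcal R_Y)|=0$ for all $v\in\mathcal P$. By Fubini's theorem, also
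$$|v(\mathcal H_Y(\varepsilon))|\le|\mathcal H_{v(Y)}(\varepsilon)|\le\varepsilon^{-1}\mathbb E|\mathcal R_{v(Y)}|=0.$$

Let $A$ be $\mathcal R_Y$ or $\mathcal H_Y(\varepsilon)$, and suppose that $\dim A\ge2$. Take $u,y,\delta$ from (D2). By the Stone–Weierstrass theorem, some $v\in\mathcal P$ is within $\delta/2$ of $u$ on $A$. Then $v+a$ takes the value $y$ on $A$ whenever $\|a\|<\delta/2$. So $v(A)$ contains a disc, a contradiction. Hence $\dim A\le1$.

By Lemma 4.2, $\mathcal R_{(Z,Y)}$ lies almost surely in the graph of $\Phi$. Therefore $\mathcal H_{(Z,Y)}(\varepsilon)$ lies in this graph too. Both projections are injective on the graph, so they restrict to embeddings of these two compact sets. The first projections are $\mathcal R_Z$ and $\mathcal H_Z(\varepsilon)$. The second projections are contained in $\mathcal R_Y$ and $\mathcal H_Y(\varepsilon)$. Thus $\dim\mathcal R_Z\le1$ almost surely, and $\dim\mathcal H_Z(\varepsilon)\le1$.

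Finally $\mathcal R_X=p(\mathcal R_Z)$. Since the fibres are finite, $\mathcal H_X=\bigcup_jp(\mathcal H_Z(1/j))$. Apply (D3) and (D1). ∎

### 4.2 Proofs of Theorems 3.4 and 3.5

**Lemma 4.3.** Let $Z$ be a stationary Markov process, $\Delta>0$ and $n\ge1$. For $1\le j\le n$, let $\xi_j$ be a real random variable measurable with respect to $\sigma(Z_t,\,(j-1)\Delta\le t\le j\Delta)$. Suppose that
$$\alpha(\Delta)+\max_j\mathbb P(\xi_j\ne0)\le\frac18.$$
Then $\Sigma=\xi_1+\dots+\xi_n$ satisfies, for every $b>0$,
$$\mathbb P\Big(|\Sigma-b|>\frac b{10\sqrt n}\Big)>\frac1{128}.$$

*Proof.* Put $r=b/(10\sqrt n)$ and $J=[b-r,b+r]$, and suppose that $\mathbb P(\Sigma\notin J)\le1/128$. For $0\le j\le n$, let $\nu_j$ be the conditional law of $\Sigma$ given $(Z_t,\,t\le j\Delta)$. Let $F_j$ be its distribution function and $Q_j$ its quantile function. Define
$$\Lambda_j=2\int_{1/4}^{3/4}Q_j(a)\,da.$$
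This functional commutes with translations. The Markov property therefore gives
$$\Lambda_j=\xi_1+\dots+\xi_j+G_j,$$
where $G_j$ is a function of $Z_{j\Delta}$ and $G_n=0$.

Let $A_j=\{\nu_j(J)>3/4\}$. By Markov's inequality, $\mathbb P(A_j^c)\le1/32$. On $A_j$ we have $Q_j(a)\in J$ for all $a\in[1/4,3/4]$. So on $A_j$ we have $\Lambda_j\in J$ and
$$\Lambda_j=b-r+2\int_J\operatorname{Leb}\{a\in[1/4,3/4]:a>F_j(s)\}\,ds.$$
Hence $|\Lambda_j-\Lambda_{j-1}|\le2\int_J|F_j-F_{j-1}|\,ds$ on $A_{j-1}\cap A_j$. For each $s$, the sequence $(F_j(s))_j$ is a martingale with values in $[0,1]$, so $\sum_j\mathbb E(F_j(s)-F_{j-1}(s))^2\le1/4$. By the Cauchy–Schwarz inequality,
$$\sum_{j=1}^n\mathbb E\big[(\Lambda_j-\Lambda_{j-1})^2\,\mathbf 1_{A_{j-1}\cap A_j}\big]\le8r\cdot\frac{2r}4=4r^2.\tag{7}$$

Let $m_j$ be a median of $G_j$. Then $m_0\in J$ and $m_n=0$. If $m_{j-1}\ge m_j$, consider the event
$$\{G_{j-1}\ge m_{j-1}\}\cap\{G_j\le m_j\}\cap\{\xi_j=0\}\cap A_{j-1}\cap A_j.$$
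Its probability is at least $\frac14-\alpha(\Delta)-\mathbb P(\xi_j\ne0)-\frac1{16}\ge\frac1{16}$. On this event $|\Lambda_j-\Lambda_{j-1}|\ge|m_j-m_{j-1}|$. If $m_{j-1}<m_j$, the same holds after reversing the two inequalities that define the event.

It follows from (7) that $\sum_j(m_j-m_{j-1})^2\le64r^2$. Therefore $b-r\le m_0\le8r\sqrt n$. This gives $b\le9r\sqrt n=9b/10$, a contradiction. ∎

Put $q_x(h)=\mathbb P(\mathcal R_X\cap\overline B(x,h)\ne\emptyset)$. Split $[0,T]$ into $n$ intervals of length $\Delta=T/n$, and let $\xi_j$ be the contribution of the $j$-th interval to (2). By stationarity, $\mathbb P(\xi_j\ne0)\le\lceil\Delta\rceil q_x(h_T)$. Lemma 4.3 with $b=f(x)$ gives
$$\alpha(T/n)+\lceil T/n\rceil q_x(h_T)\le\frac18\quad\Longrightarrow\quad\mathbb P\Big(|\hat f_T(x)-f(x)|>\frac{f(x)}{10\sqrt n}\Big)>\frac1{128}.\tag{8}$$

*Proof of Theorem 3.4.* The assertions about $\mathcal M\setminus\mathcal H_X$ follow from Theorem 3.1 and (D1).

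Let $x\notin\mathcal H_X$. Then $q_x(h_T)\to\mathbb P(x\in\mathcal R_X)=0$. Choose $\Delta_0$ with $\alpha(\Delta_0)\le1/16$ and $f(x)\sqrt{\Delta_0}\ge10R$, and let $n=\lfloor T/\Delta_0\rfloor$. For large $T$ we have $\Delta_0\le T/n\le2\Delta_0$, so the hypothesis of (8) holds. Since $f(x)/(10\sqrt n)\ge R/\sqrt T$, we obtain (4). ∎

*Proof of Theorem 3.5.* Let $V=V_0+N+A$ be an integrable semimartingale in $\mathbb R^d$. Define a finite measure on $\mathbb R^d$ by
$$\Gamma(B)=\mathbb P(V_0\in B)+\mathbb E\int_0^1\mathbf 1_B(V_{t-})\,\|dA_t\|+\mathbb E\int_0^1\big(\mathbf 1_B(V_{t-})+\mathbf 1_B(V_t)\big)\,d\operatorname{tr}[N]_t.$$
For $r\le1$, take a smooth $\psi$ with $0\le\psi\le1$, equal to one on $\overline B(y,2r)$ and supported in $B(y,3r)$, whose derivatives of order $i=1,2$ are bounded by $Cr^{-i}$. Let $\tau$ be the minimum of $1$ and the entrance time of $V$ into $B(y,2r)$.

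Apply Itô's formula to $\psi(V_\tau)$. The integral against $N$ has mean zero. Each jump remainder is at most $Cr^{-2}\|N_t-N_{t-}\|^2$, and it vanishes unless $V_{t-}$ or $V_t$ lies in $B(y,3r)$. Therefore
$$\mathbb P(\mathcal R_V\cap\overline B(y,r)\ne\emptyset)\le\mathbb E\psi(V_\tau)\le Cr^{-2}\,\Gamma(B(y,3r)).\tag{9}$$
By the differentiation theorem for measures, the right side is $O(r^{d-2})$ for almost every $y$.

Let $D\subset\mathcal M$ be any small closed ball. Let $\chi:\mathcal M\to\mathbb R^d$ be a smooth map sending $D$ diffeomorphically onto the closed unit ball. In case (a), (9) applied to $V=\chi(X)$ gives $q_x(h)=O(h^{d-2})$ for almost every $x\in D$.

In case (b), the continuous maps $u_\lambda=\lambda U^\lambda\chi$ converge to $\chi$ boundedly and pointwise, hence weakly in $C(\mathcal M,\mathbb R^d)$. By Mazur's lemma, some finite convex combination $u$ of them satisfies $\|u-\chi\|_\infty\le1/2$. By Brouwer's theorem, $u(D)\supset B(0,1/2)$. The process $u(X)$ is an integrable semimartingale, because each $u_\lambda(X_t)-\lambda\int_0^t(u_\lambda-\chi)(X_s)\,ds$ is a bounded martingale on $[0,1]$. Apply (9) to $V=u(X)$, and choose $x\in D$ such that the bound $O(r^{d-2})$ holds at $y=u(x)$. Since $u$ is $\theta$-Hölder, $q_x(h)=O(h^{\theta(d-2)})$.

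In both cases, at the points stated in the theorem, $q_x(h_T)\le\varepsilon_T:=C_xh_T^{\theta(d-2)}$. Take $n=\lceil32T\varepsilon_T\rceil$. Then $T/n\to\infty$ and $\lceil T/n\rceil\varepsilon_T\le1/32+\varepsilon_T$. So (8) applies for large $T$ and yields (5). ∎

### 4.3 Proofs of Theorems 3.2 and 3.3

Let $E$ be a non-empty compact metrizable space with $\dim E\le1$. By (D5), it has a compatible metric $\rho\le1$ in which any $r$-separated subset of a ball of radius $R\ge r$ has at most $C(R/r)^{3/2}$ points. For $n\ge0$, let $\mathcal V_n$ be a maximal $2^{-n}$-separated set. The next lemma uses a Dirichlet form of resistance type, as in Kigami, J. (2001).

**Lemma 4.4.** For every probability measure $m$ with full support on $E$, there is an $m$-reversible Hunt process on $E$ such that, for every bounded Borel function $\varphi$,
$$\langle\varphi,U^1\varphi\rangle_m\le C\|\varphi\|_{L^1(m)}^2.\tag{10}$$
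If moreover $m(B_\rho(z,r))\ge cr^2$ for all $z$ and all $r\le1$, then
$$\|P_t-m\|_{L^1(m)\to L^\infty(m)}\le\Psi(t):=C\min(t,1)^{-8/9}e^{-ct}.\tag{11}$$

*Proof.* Let $\mathcal A_n$ be the set of pairs of points of $\mathcal V_n\cup\mathcal V_{n+1}$ at distance at most $3\cdot2^{-n}$. It has at most $C2^{3n/2}$ elements. Define
$$\mathcal E(u)=\sum_{n\ge0}2^{n/4}\sum_{(v,w)\in\mathcal A_n}(u(v)-u(w))^2,\qquad\mathcal D=\{u\in C(E):\mathcal E(u)<\infty\}.$$
Since $1/4+3/2<2$, the space $\mathcal D$ contains the Lipschitz functions. So it is dense in $C(E)$.

For $z\in E$, choose $z_j\in\mathcal V_j$ within $2^{-j}$ of $z$. Then $(z_j,z_{j+1})\in\mathcal A_j$, and $(z_n,z'_n)\in\mathcal A_n$ whenever $\rho(z,z')\le2^{-n}$. Across a pair in $\mathcal A_j$, a function $u\in\mathcal D$ changes by at most $2^{-j/8}\mathcal E(u)^{1/2}$. Summing over $j\ge n$ and using continuity gives
$$|u(z)-u(z')|\le C\rho(z,z')^{1/8}\mathcal E(u)^{1/2}.\tag{12}$$
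In particular $\|u\|_\infty^2\le C\mathcal E_1(u)$, where $\mathcal E_1(u)=\mathcal E(u)+\|u\|_2^2$. An $\mathcal E_1$-Cauchy sequence therefore converges uniformly, and the form is closed by Fatou's lemma. It is Markovian term by term. Hence it is a regular Dirichlet form on $L^2(m)$.

By Fukushima et al. (2011, Theorem 7.2.1), a regular Dirichlet form has an associated $m$-symmetric Hunt process. Here the capacities of non-empty sets are bounded below, so there is no exceptional set. Since $\mathcal E(1)=0$, the lifetime is infinite from every starting point. For $w=U^1\varphi$,
$$\mathcal E_1(w)=\langle\varphi,w\rangle_m\le C\|\varphi\|_1\,\mathcal E_1(w)^{1/2},$$
which proves (10).

Under the lower bound on $m$, averaging (12) over a ball gives
$$\|u\|_\infty\le C\big(r^{1/8}\mathcal E(u)^{1/2}+r^{-1}\|u\|_2\big),\qquad r\le1.$$
For $t\le1$, take $u=P_t\varphi$ and $r=t^{4/9}$, and use $\mathcal E(P_t\varphi)\le\|\varphi\|_2^2/t$. This gives $\|P_t\|_{2\to\infty}\le Ct^{-4/9}$. By symmetry the same bound holds for $\|P_t\|_{1\to2}$. Inequality (12) also gives a Poincaré inequality, so $\|P_t-m\|_{2\to2}\le e^{-ct}$. Writing $P_t-m=P_s(P_{t-2s}-m)P_s$ with $s=\min(t,1)/2$ yields (11). ∎

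A continuous surjection of compact metric spaces has a Borel section. So every finite measure on the image is the image of a measure on the source, which we call a *lift*.

*Proof of Theorem 3.2.* Statement 3 implies statement 2 by taking $h_T$ of order $T^{-1/4}$.

Assume statement 2. If $k\ge d$, statement 1 is automatic. If $k<d$, Theorem 3.4 gives $S\subset\mathcal H_X$, and Theorem 3.1 gives statement 1.

Now assume statement 1. We first enlarge $S$. Removing from $\mathcal M$ the boundaries of a countable base of small balls leaves a zero-dimensional set of full measure. By inner regularity, each shell
$$A_j=\{y:2^{-j-1}<d_g(y,S)\le2^{-j}\},\qquad j\in\mathbb Z,$$
contains a compact set $D_j$ with $\dim D_j\le0$ and $\mu(A_j\setminus D_j)\le2^{-3d|j|-1}\mu(A_j)$. The set $S'=S\cup\bigcup_jD_j$ is compact and has positive measure. By (D1), $\dim S'\le k$. Its complement $O=\mathcal M\setminus S'$ satisfies
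$$\int_Od_g(y,S)^{-2d}\,\mu(dy)<\infty.\tag{13}$$

Take $p_0:E_0\to S'$ from (D4). Let $m_0$ be a lift of $f\mu|_{S'}$, and replace $E_0$ by the support of $m_0$. Let $E$ be the topological disjoint union of $E_0$ and $O$. Let $p$ equal $p_0$ on $E_0$ and the inclusion on $O$, and put $m=m_0+f\mu|_O$. Then $p$ is continuous, is at most $k$-to-one, and carries $m$ to $f\mu$.

Let $(P^0_t)$ be the semigroup which acts on $E_0$ as in Lemma 4.4, for $m_0$ normalized, and leaves the points of $O$ fixed. Start this process from $m$. At the jump times of an independent Poisson process of rate one, replace its position by an independent draw from $m$. The result $Z$ is a stationary reversible Hunt process with semigroup $e^{-t}P_t^0+(1-e^{-t})m$. In particular $\alpha(u)\le e^{-u}$.

Let $x\in S$ and $\varphi=K_{h_T}(x,p(\cdot))$. Since $\langle\varphi,P_t^0\varphi\rangle_m\ge0$, (10) gives
$$T\operatorname{Var}f_T(x)\le2\int_0^\infty e^{-t}\langle\varphi,P^0_t\varphi\rangle_m\,dt\le C\|\varphi\|_{L^1(m)}^2+2\int_OK_{h_T}(x,y)^2f(y)\,\mu(dy).$$
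The first term is bounded uniformly in $x$ and $h_T$. So is the second, by (13) and the inequality
$$|K_h(x,y)|\le Ch^{-d}\mathbf 1_{\{d_g(x,y)\le h\}}\le Cd_g(y,S)^{-d}.$$
Together with (3), this proves statement 3. ∎

*Proof of Theorem 3.3.* Suppose that **HL(k)** and **CL** hold, and put $C_0=\int_0^1\|f_{(X_0,X_t)}\|_\infty\,dt<\infty$. For $B=\overline B(x,h)$, let $\xi=\int_0^1\mathbf 1_B(X_t)\,dt$. Then $\mathbb E\xi=\int_Bf\,d\mu$ and $\mathbb E\xi^2\le2C_0\mu(B)^2$. By the Cauchy–Schwarz inequality,
$$q_x(h)\ge\mathbb P(\xi>0)\ge\frac{(\mathbb E\xi)^2}{\mathbb E\xi^2}.$$
Letting $h\to0$ gives $\mathbb P(x\in\mathcal R_X)\ge f(x)^2/(2C_0)>0$. Hence $\mathcal H_X=\mathcal M$, and Theorem 3.1 gives $d\le k$.

For the converse it suffices to take $k=d$. Let $p_0:E\to\mathcal M$ be given by (D4), and let $m_0$ be a lift of $\mu$. Replace $E$ by the support of $m_0$. The map $p_0$ remains surjective, since its image is compact and has full measure. With $\rho$ and $\mathcal V_n$ as above, define the probability measure
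$$m=c\sum_{n\ge0}4^{-n}\sum_{v\in\mathcal V_n}m_0\big(\cdot\mid B_\rho(v,2^{-n})\big).$$
The series converges because $\#\mathcal V_n\le C2^{3n/2}$. Every ball of radius $2^{1-n}$ contains one of the balls $B_\rho(v,2^{-n})$ with $v\in\mathcal V_n$. So $m(B_\rho(z,r))\ge cr^2$ for $r\le1$.

The image of $m$ under $p_0$ has full support. It is absolutely continuous with respect to $\mu$, hence non-atomic. By (D6), a homeomorphism $\psi$ of $\mathcal M$ carries it to $f\mu$. The map $p=\psi\circ p_0$ is still at most $d$-to-one.

Let $Z$ be the process of Lemma 4.4 started from $m$, and let $X=p(Z)$. By (11) and the Markov property, $\alpha(t)\le\Psi(t)$. Also by (11), the law of $(X_0,X_t)$ has a density satisfying
$$|f_{(X_0,X_t)}-f\otimes f|\le\Psi(t)\,f\otimes f.$$
Since $\Psi$ is integrable on $(0,\infty)$, **CL** holds. ∎

## References

Amorino, C. and Gloter, A. (2021), Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes, arXiv:2110.02774.

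Amorino, C. and Nualart, E. (2022), Optimal convergence rates for the invariant density estimation of jump-diffusion processes, arXiv:2101.08548.

Bosq, D. (1998), *Nonparametric Statistics for Stochastic Processes*, second edition, Springer.

Bretagnolle, J. (1971), Résultats de Kesten sur les processus à accroissements indépendants, *Séminaire de Probabilités V*, Springer, 21–36.

Brown, A., Rosenthal, J. S. and Zhou, Q. (2026), Markov chain CLTs: resolving open problems, arXiv:2609.07819.

Castellana, J. V. and Leadbetter, M. R. (1986), On smoothed probability density estimation for stationary processes, *Stochastic Processes and their Applications*, 21:179–193.

Chen, A. and Murugan, M. (2026), Bounding martingale dimension by spectral dimension, arXiv:2610.39312.

Dalalyan, A. and Reiß, M. (2007), Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case, *Probability Theory and Related Fields*, 137:25–47.

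Dellacherie, C. and Meyer, P.-A. (1978, 1982), *Probabilities and Potential*, volumes A and B, North-Holland.

Dexheimer, N., Strauch, C. and Trottner, L. (2020), Mixing it up: a general framework for Markovian statistics, arXiv:2011.00308.

Divol, V., Guérin, H., Nguyen, D.-T. and Tran, V. C. (2024), Measure estimation on a manifold explored by a diffusion process, arXiv:2410.11777.

Engelking, R. (1978), *Dimension Theory*, North-Holland.

Fathi, A. (1980), Structure of the group of homeomorphisms preserving a good measure on a compact manifold, *Annales scientifiques de l'École normale supérieure*, 13:45–93.

Fukushima, M., Oshima, Y. and Takeda, M. (2011), *Dirichlet Forms and Symmetric Markov Processes*, second edition, de Gruyter.

Hino, M. (2013), Upper estimate of martingale dimension for self-similar fractals, *Probability Theory and Related Fields*, 156:739–793.

Hurewicz, W. (1933), Über Abbildungen von endlichdimensionalen Räumen auf Teilmengen Cartesischer Räume, *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, 754–768.

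Hurewicz, W. and Wallman, H. (1941), *Dimension Theory*, Princeton University Press.

Kesten, H. (1969), Hitting probabilities of single points for processes with stationary independent increments, *Memoirs of the American Mathematical Society*, 93.

Kigami, J. (2001), *Analysis on Fractals*, Cambridge University Press.

Kouadio, D. G.-A., Monsan, V. and Yao, A.-F. (n.d.), Kernel density estimation for continuous time processes on Riemannian manifold, conference communication.

Kuratowski, K. (1968), *Topology*, volume II, Academic Press.

Kutoyants, Yu. A. (1998), Efficient density estimation for ergodic diffusion processes, *Statistical Inference for Stochastic Processes*, 1:131–155.

Lévy, P. (1940), Le mouvement brownien plan, *American Journal of Mathematics*, 62:487–550.

Luukkainen, J. (1998), Assouad dimension: antifractal metrization, porous sets, and homogeneous measures, *Journal of the Korean Mathematical Society*, 35:23–76.

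Oxtoby, J. C. and Ulam, S. M. (1941), Measure-preserving homeomorphisms and metrical transitivity, *Annals of Mathematics*, 42:874–920.

Pelletier, B. (2005), Kernel density estimation on Riemannian manifolds, *Statistics & Probability Letters*, 73:297–304.

Ray, D. (1959), Resolvents, transition functions, and strongly Markovian processes, *Annals of Mathematics*, 70:43–72.

Roberts, J. H. (1941), A theorem on dimension, *Duke Mathematical Journal*, 8:565–574.
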